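# On a uniformly consistent depth that determines every distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every dimension $d$ and every $0<\eta\le 1/(d+1)$, we construct an affine invariant depth with compact convex trimmed regions that coincides with the halfspace depth wherever the latter is at least $\eta$, and that determines every Borel probability measure on $\mathbb R^d$. Its empirical version converges uniformly at the distribution-free rate $\sqrt{d/n}$. If $P$ assigns probability zero to every hyperplane, then $\lim_nP_n=P$ weakly if and only if the depth functions converge, pointwise or uniformly.

*Keywords:* Characterization of distributions, Halfspace depth, Uniform consistency, Zonoid depth

*AMS subject classifications:* 62H05, 60D05, 62G20

## 1. Introduction

A *depth* measures how central a point of $\mathbb R^d$ is for a probability distribution, and its upper level sets play the role of interquantile intervals. On the real line this task is performed by the distribution function, which has four basic features. It behaves well under affine changes of coordinates. It can be estimated uniformly at a rate that is the same for all distributions. Weak convergence to a continuous limit is equivalent to its convergence. Finally, it determines the distribution. One would like to have a depth with convex level sets that retains all four features in $\mathbb R^d$.

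The classical depths do not. Tukey's halfspace depth [20] has the first two features and is continuous under weak convergence to smooth limits. It determines finitely supported distributions [19] and those with smooth depth contours [9], and it was long conjectured to determine all of them. Nagy [13] disproved this conjecture for every $d\ge2$. The zonoid depth [11] does determine the distribution, because the lift zonoid does [12], but it needs a finite first moment and a single outlier can alter it completely. The characterization through the simplicial volume depth [10] also needs integrability. Kernel depths can determine every distribution [21], but in general they are neither affine invariant nor quasi-concave.

Cascos and López-Díaz [1] established the strong uniform consistency of the zonoid depth under a condition (C) on the boundary of the support. Their Theorem 3.1 states more: under (C), weak convergence implies uniform convergence of the zonoid depths. This would bring the zonoid depth close to the goal above. However, the convergence of lift zonoids used in the proof requires uniform integrability. This holds almost surely for empirical measures, so their consistency result is unaffected. In Proposition 3.1 we show that, without such an assumption, the statement fails for *every* nontrivial affine invariant depth. It is then natural to ask whether the four features are compatible at all.

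We prove that they are, in every dimension. It suffices to modify the halfspace depth at the points where it is smaller than an arbitrarily small $\eta>0$. The new depth is affine invariant, has compact convex trimmed regions, and is $(1+\eta)$-Lipschitz with respect to the uniform distance over halfspaces. It therefore inherits the uniform error bounds of the halfspace depth. It determines every Borel probability measure, with no assumption on moments, density or support. For limits that assign probability zero to hyperplanes, its convergence is equivalent to weak convergence. To our knowledge, no depth with these properties was known for $d\ge2$. The result is an existence theorem: the construction is explicit but is not designed for computation, and no rate is claimed for the recovery of a distribution from its depth.

The halfspace depth loses information because its regions only retain the convex envelope of the directional quantile function. We add to that function a large multiple of the support function of a robust ellipsoid, which makes every direction visible. Countably many such inflated regions determine the distribution, and we merge them into one nested family from which each can be recovered.

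Several ingredients have precedents. The ellipsoid is an M-functional of scatter of pairwise differences, as in [4], selected by a maximality argument close to that of Dunagan and Vempala [5]. The effect of the inflation is a homogeneous version of the approximation of a function by its proximal hulls [17]. Modifications of the halfspace depth at low levels appear, with other aims, in [8, 14].

Section 2 fixes the notation and recalls some facts about the halfspace depth. Section 3 contains the construction, the main theorem and two results on its sharpness.

## 2. Preliminaries

The *support function* of a nonempty compact convex set $A\subset\mathbb R^d$ is $h_A(u)=\max_{x\in A}\langle x,u\rangle$, $u\in\mathbb R^d$. Every finite sublinear function is a support function, and inclusions between sets correspond to inequalities between support functions.

The letter $\Sigma$ denotes a symmetric positive semidefinite matrix, and $\Sigma\le\Sigma'$ means that $\Sigma'-\Sigma$ is positive semidefinite. We write
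$$\|u\|_\Sigma=(u^\top\Sigma u)^{1/2},\qquad \gamma_\Sigma(y)=\sup_u\{2\langle u,y\rangle-\|u\|_\Sigma^2\}.$$
The first function is the support function of a possibly flat ellipsoid. The second equals $y^\top\Sigma^{+}y$ on the range of $\Sigma$, where $\Sigma^+$ is the pseudoinverse, and $+\infty$ elsewhere. It decreases when $\Sigma$ increases, and $\gamma_{\Sigma+tI}\uparrow\gamma_\Sigma$ as $t\downarrow0$. By the Cauchy–Schwarz inequality,
$$e^{-\gamma_\Sigma(y)}\langle v,y\rangle^2\le\min\{\|v\|_\Sigma^2,\langle v,y\rangle^2\}.\tag{1}$$

Distributions are arbitrary Borel probability measures on $\mathbb R^d$, and $X$ has distribution $P$. We write $\mathrm{aff}(P)$ for the smallest affine subspace of probability one and $L(P)$ for the parallel linear subspace. A function $\mathrm D(x;P)$ is *affine invariant* if $\mathrm D(Tx;P\circ T^{-1})=\mathrm D(x;P)$ for all affine bijections $T$. The *halfspace distance* and the *halfspace depth* are
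$$\kappa(P,Q)=\sup_H|P(H)-Q(H)|,\qquad \mathrm{HD}(x;P)=\inf_{H\ni x}P(H),$$
where $H$ ranges over the closed halfspaces.

For $s>0$, the *upper quantile* in direction $u$ is
$$q_s(u;P)=\sup\{t\in\mathbb R: P(\langle u,X\rangle\ge t)\ge s\},\qquad\sup\emptyset=-\infty.$$
It is positively homogeneous in $u$ and satisfies
$$q_s(u;P)\le q_{s'}(u;Q)\quad\text{whenever }0<s'\le s-\kappa(P,Q).\tag{2}$$
If $P$ ranges over a tight family and $s$ over a compact subset of $(0,1)$, then $|q_s(u;P)|\le M\|u\|$ for some constant $M$. The halfspace trimmed regions are the compact convex sets
$$\mathrm{HD}^s(P)=\{x:\mathrm{HD}(x;P)\ge s\}=\{x:\langle u,x\rangle\le q_s(u;P)\text{ for all }u\}.$$

We use three known facts.

- (F1) $\mathrm{HD}^{1/(d+1)}(P)$ is nonempty for every $P$ (the centerpoint theorem, see [15, 18]).
- (F2) If $P$ assigns probability zero to every hyperplane and $\lim_nP_n=P$ weakly, then $\lim_n\kappa(P_n,P)=0$, see [16].
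- (F3) There is an absolute constant $C$ such that the empirical measure $\hat P_n$ of $n$ independent observations from any $P$ satisfies $\kappa(\hat P_n,P)\le C\sqrt{d/n}+t$ with probability at least $1-e^{-2nt^2}$, for all $t>0$, see Chapters 2–4 of [2].

## 3. Main result

Throughout, $0<\eta\le1/(d+1)$ is fixed. We begin with the ellipsoids. Let $\Delta=X-X'$, where $X'$ is an independent copy of $X$, and set
$$F_P(\Sigma)=\mathrm E\big[e^{-\gamma_\Sigma(\Delta)}\Delta\Delta^\top\big].$$
This matrix is finite by (1), and it increases with $\Sigma$.

**Lemma 3.1.** *There is a constant $K>0$, depending only on $d$, such that for all $P$, $Q$ and $\Sigma$,*
$$F_P(\Sigma)\le F_Q(\Sigma)+K\kappa(P,Q)\,\Sigma.$$

*Proof.* It is enough to treat nonsingular $\Sigma$. Indeed, the general case follows from that of $\Sigma+tI$ as $t\downarrow0$, by (1) and dominated convergence. Since $\kappa$ is invariant under linear bijections, we may further assume that $\Sigma=I$ and compare the quadratic forms at the first coordinate vector. Thus we have to compare the values of $\mathrm Eg(\Delta)$ under $P$ and $Q$, for the Schwartz function $g(y)=y_1^2e^{-\|y\|^2}$.

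Fourier inversion in polar coordinates gives
$$g(y)=\int_{S^{d-1}}g_\theta(\langle\theta,y\rangle)\,\mathrm d\theta,\qquad g_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat g(r\theta)|r|^{d-1}e^{\mathrm irt}\,\mathrm dr.$$
The function $r\mapsto r|r|^{d-1}\hat g(r\theta)$ and its derivative are bounded in $L^2(\mathbb R)$, uniformly in $\theta$. By Plancherel's theorem, $\int(1+t^2)|g_\theta'(t)|^2\mathrm dt$ is bounded uniformly in $\theta$, and hence so is $\int|g_\theta'(t)|\,\mathrm dt$.

Replacing one of the two copies at a time, we see that the distribution functions of $\langle\theta,\Delta\rangle$ under $P$ and $Q$ differ by at most $2\kappa(P,Q)$. After an integration by parts, the two values of $\mathrm Eg_\theta(\langle\theta,\Delta\rangle)$ differ by at most $2\kappa(P,Q)\int|g_\theta'|$. It remains to integrate over $\theta$. □

**Lemma 3.2.** *For every $s>0$, the set $\mathcal S=\{\Sigma: Ks\,\Sigma\le F_P(\Sigma)\}$ has a greatest element $\Sigma_s(P)$, and the following statements hold.*

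1. *If $Tx=Bx+b$ is an affine bijection, then $\Sigma_s(P\circ T^{-1})=B\Sigma_s(P)B^\top$.*
2. *$\Sigma_s(P)\le\Sigma_{s'}(Q)$ whenever $0<s'\le s-\kappa(P,Q)$.*
3. *For fixed $s$, $\Sigma_s(P)$ is bounded when $P$ ranges over a tight family.*
4. *The range of $\Sigma_s(P)$ is contained in $L(P)$. Every $\Sigma$ with range $L(P)$ satisfies $\Sigma\le\Sigma_s(P)$ for all sufficiently small $s$.*

*Proof.* The set $\mathcal S$ contains $0$. Choose $r$ such that $\|\Delta\|>r$ has probability at most $Ks/2$. If $\lambda$ is the largest eigenvalue of some $\Sigma\in\mathcal S$, then (1) gives $Ks\lambda\le r^2+Ks\lambda/2$. Hence $\lambda\le2r^2/(Ks)$, so $\mathcal S$ is bounded, uniformly over tight families.

Given $\Sigma',\Sigma''\in\mathcal S$, let
$$\Sigma=(Ks)^{-1}\mathrm E\big[\max\{e^{-\gamma_{\Sigma'}(\Delta)},e^{-\gamma_{\Sigma''}(\Delta)}\}\,\Delta\Delta^\top\big].$$
Then $\Sigma\ge\Sigma'$ and $\Sigma\ge\Sigma''$. Therefore $e^{-\gamma_\Sigma}$ dominates the maximum above, and $\Sigma\in\mathcal S$. Thus any two elements of $\mathcal S$ have an upper bound in $\mathcal S$.

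We can consequently find an increasing sequence in $\mathcal S$ whose traces tend to the supremum of the trace on $\mathcal S$. Its limit belongs to $\mathcal S$, since $F_P$ is increasing. A common upper bound in $\mathcal S$ of this limit and any other element cannot have a larger trace, so it equals the limit. The limit is therefore the greatest element.

Statement 1 follows from the definition, statement 2 from Lemma 3.1, and statement 3 was proved above. For statement 4, note that $\Delta\in L(P)$ almost surely, so the range of $F_P(\Sigma)$ is always contained in $L(P)$. If $\Sigma$ has range $L(P)$, the weight $e^{-\gamma_\Sigma(\Delta)}$ is almost surely positive. Then $F_P(\Sigma)$ has range $L(P)$, and $\Sigma\in\mathcal S$ for small $s$. □

For a rational $p\in(0,1)$, an integer $c\ge1$ and $0<s<\eta$, define the *inflated region*
$$A^s_{p,c}(P)=\Big\{x:\ \langle u,x\rangle\le\max\big\{q_s(u;P),\ q_{p+s}(u;P)+c\|u\|_{\Sigma_s(P)}\big\}\text{ for all }u\Big\}.$$
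It is a compact convex subset of $\mathrm{aff}(P)$. It is affine equivariant and contains $\mathrm{HD}^s(P)$, which is nonempty by (F1). Let $h_{p,c}(s,u;P)$ and $h_0(s,u;P)$ be the support functions of $A^s_{p,c}(P)$ and $\mathrm{HD}^s(P)$. We have
$$h_0(s,u;P)\le h_{p,c}(s,u;P)\le q_s(u;P)+c\|u\|_{\Sigma_s(P)}.\tag{3}$$
In particular, if $P$ ranges over a tight family and $s$ stays away from $0$, there is a constant $M$, independent of $p$ and $c$, such that
$$|h_0(s,u;P)|\le M\|u\|,\qquad|h_{p,c}(s,u;P)|\le cM\|u\|.\tag{4}$$
By (2) and Lemma 3.2, each of these support functions satisfies
$$h_\bullet(s,u;P)\le h_\bullet(s',u;Q)\quad\text{whenever }0<s'\le s-\kappa(P,Q).\tag{5}$$

Next we smooth in $s$. Let $k(\tau)=30\tau^2(1-\tau)^2$ on $[0,1]$ and $k=0$ elsewhere, which is a continuously differentiable probability density. For $0<\alpha<\eta$, let $\nu_\alpha$ be the distribution of $\alpha-\tau\,\omega(\alpha)$, where $\tau$ has density $k$ and
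$$\omega(\alpha)=\frac{\alpha(\eta-\alpha)}{1+\eta}.$$
The measure $\nu_\alpha$ is concentrated on $[\alpha/2,\alpha]$. For a locally bounded measurable function $b$ on $(0,\eta)$, put
$$\bar b(\alpha)=\int b\,\mathrm d\nu_\alpha=\frac1{\omega(\alpha)}\int b(s)\,k\Big(\frac{\alpha-s}{\omega(\alpha)}\Big)\mathrm ds.$$
The function $\bar b$ is continuously differentiable. On a compact interval $[a,a']\subset(0,\eta)$, both $|\bar b|$ and $|\bar b'|$ are at most a constant, independent of $b$, times the supremum of $|b|$ on $[a/2,a']$.

The next lemma shows that the inflation exposes the quantiles in every direction. It is stated for sequences, and applies in particular to constant ones.

**Lemma 3.3.** *Let $\lim_nP_n=Q$ weakly and $\lim_n\Sigma_s(P_n)=\Sigma^*_s$ for every $s\in(0,\eta)$. Fix $u\ne0$, a rational $p\in(0,1)$ and $0<\alpha<\min\{\eta,1-p\}$ such that $\Sigma^*_\alpha$ is nonsingular. If $H_c=\lim_n\bar h_{p,c}(\alpha,u;P_n)$ exists for every $c$, then*
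$$H_c=c\int\|u\|_{\Sigma_s^*}\,\mathrm d\nu_\alpha(s)+\int q_{p+s}(u;Q)\,\mathrm d\nu_\alpha(s)+o(1)\qquad\text{as }c\to\infty.$$

*Proof.* For $s\in[\alpha/2,\alpha]$, write
$$e_{n,c}(s)=h_{p,c}(s,u;P_n)-c\|u\|_{\Sigma_s(P_n)}.$$
There are $M,\sigma>0$ such that, for all large $n$, we have $\Sigma_s(P_n)\ge\Sigma_\alpha(P_n)\ge\sigma^2I$ and $|q_r(v;P_n)|\le M\|v\|$ for all $r\in[\alpha/2,p+\alpha]$ and all $v$.

Let $c\ge2M/\sigma$. The maximum in the definition of $A^s_{p,c}(P_n)$ is then attained by its second term. Moreover, this region contains the ellipsoid with support function $(c-M/\sigma)\|\cdot\|_{\Sigma_s(P_n)}$. Hence
$$-(M/\sigma)\|u\|_{\Sigma_s(P_n)}\le e_{n,c}(s)\le q_{p+s}(u;P_n),$$
so the functions $e_{n,c}$ are uniformly bounded. The portmanteau theorem gives $\limsup_nq_{p+s}(u;P_n)\le q_{p+s}(u;Q)$. By Fatou's lemma, applied in $n$ and then in $c$, it remains to prove that
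$$\liminf_{c}\liminf_ne_{n,c}(s)\ge q_{p+s}(u;Q)\tag{6}$$
for all but countably many $s$.

Fix $s$ such that $r=p+s$ is a continuity point of the monotone function $r\mapsto q_r(u;Q)$. After a linear change of coordinates and a rescaling of $u$, we may assume that $\Sigma^*_s=I$ and $\|u\|=1$. This only changes the value of $M$.

Let $t'<t<q_r(u;Q)$. By the choice of $s$, the open halfspace $\{y:\langle u,y\rangle>t\}$ has $Q$-probability greater than $r$. It therefore contains the closure of a bounded open set $G$ with $Q(G)>r$. There is $\rho\in(0,1)$ such that $\langle v,y\rangle\ge t$ for all $y\in G$ and all unit vectors $v$ with $\langle u,v\rangle>1-\rho$. For large $n$ we have $P_n(G)>r$, and so $q_r(v;P_n)\ge t$ for all these $v$.

Take $c$ so large that $c+t'>0$ and $(c+t')(1-\rho)<c-M$, and let $x=(c+t')u$. For a unit vector $v$,
$$\langle v,x\rangle\le\begin{cases}c+t'<c+t&\text{if }\langle u,v\rangle>1-\rho,\\ (c+t')(1-\rho)<c-M&\text{otherwise.}\end{cases}$$
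Since $\|v\|_{\Sigma_s(P_n)}\to1$ uniformly on the unit sphere, for large $n$ we obtain $\langle v,x\rangle\le q_r(v;P_n)+c\|v\|_{\Sigma_s(P_n)}$ for all $v$. Thus $x\in A^s_{p,c}(P_n)$, and $\liminf_ne_{n,c}(s)\ge t'$. This proves (6). □

We now merge the inflated regions. Enumerate the pairs $(p,c)$ as $(p_i,c_i)$, $i\ge1$, write $h_i=h_{p_i,c_i}$, and put $c_0=1$. Choose distinct numbers $a_{ij}\in(0,\eta)$, $i,j\ge1$, such that $\{a_{ij}:j\ge1\}$ is dense in $(0,\eta)$ for each $i$. Define
$$\psi_i(\alpha)=\frac1{c_i}\sum_{j\ge1}2^{-i-j}(a_{ij}-\alpha)_+.$$
These weights are continuous, positive and decreasing on $(0,\eta)$, and $\sum_ic_i\psi_i(\alpha)\le\eta-\alpha<1$. Each has its own dense set of corners, which allows us to separate the terms of a mixture.

**Lemma 3.4.** *Let $f_0,f_1,\dots$ be continuously differentiable on an open interval $J\subset(0,\eta)$, with $\sup_i(|f_i|+|f_i'|)/c_i$ bounded on compact subsets of $J$. If $f_0+\sum_{i\ge1}\psi_if_i=0$ on $J$, then all the $f_i$ vanish on $J$.*

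*Proof.* On a compact subinterval, the functions $2^{-i-j}c_i^{-1}(a_{ij}-\alpha)_+f_i(\alpha)$ have summable Lipschitz constants. The one-sided derivatives of their sum can therefore be computed term by term. At a point $a_{ij}\in J$, all terms are differentiable except possibly the one with index $(i,j)$. Its right and left derivatives differ by $2^{-i-j}c_i^{-1}f_i(a_{ij})$, and this difference must be zero. Thus each $f_i$ with $i\ge1$ vanishes on a dense set, hence on $J$. Then so does $f_0$. □

For $0<\alpha<\eta$, let
$$h(\alpha,u;P)=\bar h_0(\alpha,u;P)+\sum_{i\ge1}\psi_i(\alpha)\big[\bar h_i(\alpha,u;P)-\bar h_0(\alpha,u;P)\big].\tag{7}$$
The series converges by (4), and it is a convex combination of support functions. Hence (7) is the support function of a compact convex set, which we denote by $\mathrm D^\alpha(P)$. For $\eta\le\alpha\le1$, put $\mathrm D^\alpha(P)=\mathrm{HD}^\alpha(P)$. Our depth is
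$$\mathrm D(x;P)=\sup\{\alpha\in(0,1]:x\in\mathrm D^\alpha(P)\},$$
with the value $0$ if there is no such $\alpha$.

**Lemma 3.5.** *The regions $\mathrm D^\alpha(P)$ have the following properties.*

1. *$\mathrm{HD}^\alpha(P)\subset\mathrm D^\alpha(P)$, and $\mathrm D^\alpha(P)\subset\mathrm D^{\alpha'}(Q)$ whenever $0<\alpha'\le\alpha-(1+\eta)\kappa(P,Q)$.*
2. *$h(\alpha,u;P)$ is continuous in $\alpha\in(0,\eta)$, and tends to the support function of $\mathrm{HD}^\eta(P)$ as $\alpha\uparrow\eta$.*
3. *$\bigcup_{\alpha>0}\mathrm D^\alpha(P)=\mathrm{aff}(P)$.*

*Proof.* The brackets in (7) are nonnegative by (3), and $\nu_\alpha$ is concentrated on $(0,\alpha]$. This gives the first inclusion in statement 1. Together with (2), it also gives the second inclusion when $\alpha\ge\eta$.

Let $\alpha<\eta$. Since $|\omega'|\le\eta/(1+\eta)$, the function $\alpha\mapsto\alpha-\tau\omega(\alpha)$ has slope at least $1/(1+\eta)$ for every $\tau\in[0,1]$. By (5), it follows that $\bar h_i(\alpha,u;P)\le\bar h_i(\alpha',u;Q)$ for all $i\ge0$. As (7) is a convex combination,
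$$h(\alpha,u;P)\le\bar h_0(\alpha',u;Q)+\sum_{i\ge1}\psi_i(\alpha)\big[\bar h_i(\alpha',u;Q)-\bar h_0(\alpha',u;Q)\big]\le h(\alpha',u;Q),$$
where the last step uses $\psi_i(\alpha)\le\psi_i(\alpha')$.

The continuity in statement 2 follows from (4), which makes the series locally uniformly convergent. As $\alpha\uparrow\eta$, the sum in (7) is $O(\eta-\alpha)$, and $\nu_\alpha$ is concentrated on an interval that shrinks to $\eta$. The compact sets $\mathrm{HD}^s(P)$ decrease to $\mathrm{HD}^\eta(P)$ as $s\uparrow\eta$, which gives the limit.

For statement 3, all the regions lie in $\mathrm{aff}(P)$. After a translation, assume that $0\in\mathrm{HD}^\eta(P)$. Then $\mathrm{aff}(P)=L(P)$ and all the $h_i$ are nonnegative. Let $\Pi$ be the orthogonal projection onto $L(P)$, and let $i$ be the index of $(p,c)=(1/2,1)$.

For $\alpha\le1/4$, we have $q_{1/2+\alpha}(u;P)\ge-M\|\Pi u\|$ for some $M$. Given $\lambda>M$, Lemma 3.2 yields $\Sigma_\alpha(P)\ge\lambda^2\Pi$ for all small $\alpha$. For such $\alpha\le\eta/2$,
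$$h(\alpha,u;P)\ge\psi_i(\alpha)\,h_i(\alpha,u;P)\ge\psi_i(\eta/2)(\lambda-M)\|\Pi u\|.$$
Since $\lambda$ is arbitrary, the regions exhaust $L(P)$. □

**Theorem 3.1.** *Let $d\ge1$ and $0<\eta\le1/(d+1)$. The following statements hold for arbitrary Borel probability measures $P,Q,P_1,P_2,\dots$ on $\mathbb R^d$.*

*(i) $\mathrm D$ is affine invariant. For every $\alpha\in(0,1]$, the set $\{x:\mathrm D(x;P)\ge\alpha\}$ is compact and convex. Moreover, $\mathrm D(x;P)>0$ if and only if $x\in\mathrm{aff}(P)$.*

*(ii) If $\mathrm{HD}(x;P)\ge\eta$, then $\mathrm D(x;P)=\mathrm{HD}(x;P)$. Otherwise $\mathrm{HD}(x;P)\le\mathrm D(x;P)<\eta$.*

*(iii) $\sup_x|\mathrm D(x;P)-\mathrm D(x;Q)|\le(1+\eta)\,\kappa(P,Q)$.*

*(iv) If $\mathrm D(x;P)=\mathrm D(x;Q)$ for all $x$, then $P=Q$.*

*(v) If $\mathrm{aff}(P)=\mathbb R^d$ and $\lim_n\mathrm D(x;P_n)=\mathrm D(x;P)$ for all $x$, then $\lim_nP_n=P$ weakly.*

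*(vi) If $P$ assigns probability zero to every hyperplane, then weak convergence of $P_n$ to $P$, pointwise convergence of $\mathrm D(\cdot;P_n)$ to $\mathrm D(\cdot;P)$, and uniform convergence of these depths are equivalent.*

*Proof.* By Lemma 3.5, the regions $\mathrm D^\alpha(P)$ are nested, and
$$\{x:\mathrm D(x;P)\ge\alpha\}=\bigcap_{\beta<\alpha}\mathrm D^\beta(P)=\mathrm D^\alpha(P).$$
They are affine equivariant, since the sets being averaged are and the coefficients in (7) add up to one. Statements (i), (ii) and (iii) now follow from Lemma 3.5. Statement (vi) follows from (iii), (F2) and (v).

We prove (v) in four steps. By Lemmas 3.2 and 3.5, there is $\alpha_0\in(0,\eta)$ such that $\Sigma_{\alpha_0}(P)$ is nonsingular and $\mathrm D^{\alpha_0}(P)$ has nonempty interior.

*Step 1: $\lim_nh(\alpha,u;P_n)=h(\alpha,u;P)$ for all $u$ and all $0<\alpha<\alpha_0$.* This is a standard consequence of convexity, compare Theorem 4.2 in [7], and we include the argument.

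If $\beta>\alpha$, each point of $\mathrm D^\beta(P)$ belongs to $\mathrm D^\alpha(P_n)$ for large $n$. By the continuity in Lemma 3.5, we get $\liminf_nh(\alpha,u;P_n)\ge h(\alpha,u;P)$. Taking $d+1$ affinely independent points of $\mathrm D^{\alpha_0}(P)$, we also see that $\mathrm D^\alpha(P_n)$ contains, for large $n$, a fixed ball $B$ with center $z\in\mathrm D^\alpha(P)$.

Suppose that, for some $\varepsilon>0$ and infinitely many $n$, the region $\mathrm D^\alpha(P_n)$ contains a point $x_n$ at distance at least $\varepsilon$ from $\mathrm D^\alpha(P)$. Moving $x_n$ towards $z$, we may assume that this distance equals $\varepsilon$. Along a subsequence, $x_n\to x\notin\mathrm D^\alpha(P)$. For every $t\in(0,1)$ and all large $n$ in the subsequence,
$$(1-t)x+tz\in(1-t)x_n+tB\subset\mathrm D^\alpha(P_n).$$
Hence $(1-t)x+tz\in\mathrm D^\alpha(P)$. Letting $t\downarrow0$ gives a contradiction, so $\limsup_nh(\alpha,u;P_n)\le h(\alpha,u;P)$.

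*Step 2: $\{P_n\}_n$ is tight.* Fix $\alpha<\alpha_0$. By Step 1, all the sets $\mathrm{HD}^\alpha(P_n)\subset\mathrm D^\alpha(P_n)$ lie in one cube. Let $H$ be a closed halfspace with $P_n(H)\ge(d+1)\alpha$. Applying (F1) to $P_n$ conditioned on $H$, we find a point of $H$ that belongs to $\mathrm{HD}^\alpha(P_n)$. Therefore every closed halfspace that misses the cube has probability less than $(d+1)\alpha$. The complement of a slightly larger cube thus has probability at most $2d(d+1)\alpha$ for all $n$, and $\alpha$ can be taken arbitrarily small.

*Step 3: for all $u$, all $i\ge0$ and all $0<\alpha<\alpha_0$,*
$$\lim_n\bar h_i(\alpha,u;P_n)=\bar h_i(\alpha,u;P).\tag{8}$$
Fix $u$. The functions $s\mapsto h_i(s,u;P_n)$ are monotone, and by Step 2 they satisfy (4) uniformly in $n$. By Helly's selection theorem and a diagonal argument, every subsequence has a further subsequence along which they converge pointwise to functions $h_i^*(s)$, for all $i\ge0$. Step 1 and dominated convergence give
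$$h(\alpha,u;P)=\bar h_0^*(\alpha)+\sum_{i\ge1}\psi_i(\alpha)\big[\bar h^*_i(\alpha)-\bar h^*_0(\alpha)\big],\qquad0<\alpha<\alpha_0.$$
Subtract (7) from this identity. The bounds (4) and the properties of the smoothing allow us to apply Lemma 3.4. It yields first $\bar h_0^*=\bar h_0(\cdot,u;P)$, and then $\bar h_i^*=\bar h_i(\cdot,u;P)$ for all $i\ge1$, on $(0,\alpha_0)$. The limits do not depend on the subsequence, which proves (8).

*Step 4: identification of the limit.* By Step 2, it suffices to show that $Q=P$ whenever a subsequence of $\{P_n\}_n$ converges weakly to $Q$. By Lemma 3.2 and Helly's selection theorem, we may assume that along this subsequence $\Sigma_s(P_n)\to\Sigma_s^*$ for every $s\in(0,\eta)$.

We first check that $\Sigma^*_s$ is nonsingular for $s<\alpha_0/2$. Let $u\neq0$ and $\alpha<\alpha_0$. From (3) and (8), for some $M$ independent of $c$,
$$\bar h_{1/2,c}(\alpha,u;P)\le M\|u\|+c\|u\|_{\Sigma^*_{\alpha/2}}.$$
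By Lemma 3.3, applied to the constant sequence $P$, the left-hand side divided by $c$ tends to $\int\|u\|_{\Sigma_s(P)}\mathrm d\nu_\alpha(s)>0$. Hence $\|u\|_{\Sigma^*_{\alpha/2}}>0$, as required.

Now let $u\ne0$, let $p\in(0,1)$ be rational, and let $\alpha<\min\{\alpha_0/2,1-p\}$. Lemma 3.3 applies both to our subsequence and to the constant sequence $P$. By (8), the numbers $H_c$ are the same in the two cases. The coefficients of $c$ and the constant terms of the two expansions must therefore agree, so
$$\int q_{p+s}(u;Q)\,\mathrm d\nu_\alpha(s)=\int q_{p+s}(u;P)\,\mathrm d\nu_\alpha(s).$$
Letting $\alpha\downarrow0$, we find that the functions $r\mapsto q_r(u;Q)$ and $r\mapsto q_r(u;P)$ have the same right limit at every rational $p\in(0,1)$. Thus $P$ and $Q$ have the same projection in every direction $u$. By the Cramér–Wold theorem, $Q=P$. This proves (v).

Finally we prove (iv). If the two depth functions agree, then $\mathrm{aff}(P)=\mathrm{aff}(Q)$ by (i). There is nothing to prove if this set is a point. Otherwise, after a translation, it is a linear subspace $L$ of positive dimension.

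For $P$ and $Q$, the matrices $\Sigma_s$ have range in $L$, all the regions lie in $L$, and both $q_r(u)$ and $\|u\|_{\Sigma_s}$ depend only on the orthogonal projection of $u$ onto $L$. The restrictions of the two depths to $L$ are therefore the ones obtained by carrying out the construction in $L$, with the same $K$, $\eta$ and $\psi_i$. The proof of (v) is valid in $L$, since it does not use the particular value of $K$. Applied to the constant sequence $P_n=Q$, it gives $P=Q$. □

**Remark 3.1.** By (i), the depth $\mathrm D$ is quasi-concave, upper semicontinuous and vanishes at infinity. By (ii) and (F1), it has the same deepest points as the halfspace depth. It thus satisfies the axioms of Zuo and Serfling [22]. The modification creates no flat pieces: for $0<\alpha<\eta$, the set $\{x:\mathrm D(x;P)=\alpha\}$ has Lebesgue measure zero, because the regions vary continuously with $\alpha$.

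Recall from [1] that $P$ satisfies *condition (C)* if $P(\partial H)=0$ for every closed halfspace $H$ with $P(H)=1$. The assumption in (vi) cannot be weakened to (C), whichever depth is used.

**Proposition 3.1.** *Let $\mathrm D'(x;P)$ be a real-valued affine invariant function, defined for all $P$ with finite first moment. Suppose that, within this class, $\lim_n\mathrm D'(x;P_n)=\mathrm D'(x;P)$ for every $x$ whenever $\lim_nP_n=P$ weakly and $P$ satisfies (C). Then $\mathrm D'(\cdot;P)$ is constant for every $P$ in the class that satisfies (C).*

*Proof.* Let $U_r$ be the uniform distribution on the ball of radius $r$ centered at $0$, and let $\delta_0$ be the unit mass at $0$. For $0<\varepsilon<1$, the distribution $R_\varepsilon=(1-\varepsilon)\delta_0+\varepsilon U_1$ satisfies (C). Put $Q_{\varepsilon,r}=(1-\varepsilon)P+\varepsilon U_r$.

For any $x$, the image of $Q_{\varepsilon,r}$ under $y\mapsto(y-x)/r$ converges weakly to $R_\varepsilon$ as $r\to\infty$. By affine invariance,
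$$\lim_{r\to\infty}\mathrm D'(x;Q_{\varepsilon,r})=\mathrm D'(0;R_\varepsilon),$$
and this limit does not depend on $x$. Given $x$ and $x'$, we can therefore choose $r_n$ such that the values of $\mathrm D'(\cdot;Q_{1/n,r_n})$ at $x$ and $x'$ differ by at most $1/n$. Since $Q_{1/n,r_n}$ converges weakly to $P$, we conclude that $\mathrm D'(x;P)=\mathrm D'(x';P)$. □

Many convex depths, among them the halfspace and zonoid depths, have the *projection property* [6]. This means that the depth of $x$ is the infimum, over $u\ne0$, of a univariate depth of $\langle u,x\rangle$ with respect to the distribution of $\langle u,X\rangle$. Nagy's counterexample shows that this property has to be given up in Theorem 3.1.

**Example 3.1** (after [13]). Let $d\ge2$, and write $|u|_a=(\sum_j|u_j|^a)^{1/a}$. Let $P$ and $Q$ be the two distinct distributions with characteristic functions $\exp(-|u|_1^{1/2})$ and $\exp(-|u|_{1/2}^{1/2})$. Their projections in direction $u$ are distributed as $|u|_1Z$ and $|u|_{1/2}Z$, for the same symmetric random variable $Z$.

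An affine invariant and quasi-concave univariate depth with respect to $Z$ has the form $\varphi(|t|)$, with $\varphi$ nonincreasing. For $a=1$ and $a=1/2$ alike, the maximum of $|\langle u,x\rangle|/|u|_a$ over $u\ne0$ is $\max_j|x_j|$. Hence every depth obtained from such a univariate depth by projection, and defined at $P$ and $Q$, equals $\varphi(\max_j|x_j|)$ for both. In particular, Theorem 3.1 is false for $\eta=0$ when $d\ge2$.

We close with the consequences for samples, which follow from (F3) and statements (iii) and (iv). For $0<\varepsilon<1$, let
$$r_n(\varepsilon)=(1+\eta)\left(C\sqrt{\frac dn}+\sqrt{\frac{\log(1/\varepsilon)}{2n}}\right).$$

**Corollary 3.1.** *For every Borel probability measure $P$ on $\mathbb R^d$, the empirical depth $\mathrm D(\cdot;\hat P_n)$ is strongly uniformly consistent, and*
$$\sup_x|\mathrm D(x;\hat P_n)-\mathrm D(x;P)|\le r_n(\varepsilon)$$
*on an event of probability at least $1-\varepsilon$. Given samples from $P$ and $Q$, the affine invariant test that rejects $P=Q$ when*
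$$\sup_x|\mathrm D(x;\hat P_n)-\mathrm D(x;\hat Q_m)|>r_n(\varepsilon/2)+r_m(\varepsilon/2)$$
*has level at most $\varepsilon$ for all sample sizes and all distributions. It is consistent against every alternative $P\ne Q$ as $\min\{n,m\}\to\infty$.*

For background on the finite-sample robustness of the halfspace median, which is also the median of $\mathrm D$, see [3].
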